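# The Limits of Scaled Regularized PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well the scaled trace-penalized maximum-likelihood (STM) estimator of Kao and Van Roy learns a Gaussian model with $K$ factors and $M$ variables from $N$ samples, when its penalty is tuned with knowledge of the truth. Its worst-case median Kullback–Leibler loss is governed by the gain $\Gamma=(\det\Sigma_*/\det R_*)^{1/M}$, where $\Sigma_*$ is the covariance matrix and $R_*$ its residual part. If $M\ge N\log N$, $K$ and $\Gamma$ exceed an absolute constant, and $\Gamma\le cN/(K\log M)$, this loss has order exactly $\Gamma MK/N$. If $K\le N\le M/5$ and $\Gamma\ge C(N/K)^2$, it has order at least $(M^2/N)\log\Gamma$, and this bound also holds for every iterate of the coordinate ascent algorithm for STM. With no bound on the gain, the loss is infinite if $N<MK/(K+1)$ and finite if $N>MK/(K+1)$. The lower bounds for the global optimum hold even when residual variances are uniform. On such models, if $CK\log M\le N\le M$, omitting the scaling gives loss $O(MK/N)$.

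## 1 Introduction

Factor models make it possible to estimate a covariance matrix from fewer samples than variables. A model with $K$ factors and $M$ variables has on the order of $MK$ parameters, so from $N$ samples one hopes to lose only about $MK/N$ in out-of-sample log-likelihood. In this paper we ask how close regularized principal component analysis (PCA) comes to this rate.

Kao and Van Roy (2013) introduced two forms of regularized PCA. *Uniform-residual trace-penalized maximum-likelihood* (UTM) estimation assumes equal residual variances and soft-thresholds the sample eigenvalues. *Scaled trace-penalized maximum-likelihood* (STM) estimation drops this assumption by also optimizing over a diagonal scaling of the data with unit determinant. STM was the most accurate method in their experiments with nonuniform residuals. Their explanation assumes that the scaling is correct, in which case STM inherits the advantages of UTM. It is natural to hope that this explanation can be strengthened to a general guarantee.

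We determine how far that is possible. The answer depends on the *gain* $\Gamma$, the factor by which the common factors raise the geometric mean of the eigenvalues of the covariance matrix. When $C\Gamma K\log M\le N\le M$, we show that a suitably tuned STM has loss $O(\Gamma MK/N)$, with no other assumption on the loadings or residual variances. We then show that no tuning removes the factor $\Gamma$, provided $M\ge N\log N$ and both $K$ and $\Gamma$ exceed a constant.

At larger gain STM breaks down. For $K\le N\le M/5$ and $\Gamma\ge C(N/K)^2$, we construct a model on which every penalty coefficient gives loss of order at least $(M^2/N)\log\Gamma$. We also locate the sample size at which unbounded loss ceases to be possible: it is $N=MK/(K+1)$. Thus STM needs $M/2$ samples to handle all one-factor models, and nearly $M$ when there are many factors. The hard models can be given uniform residual variances, so the failure is caused by the scaling step itself.

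Our work is closest to that of Kao and Van Roy (2013) and differs from it in two ways. First, we analyze the scaling that STM actually selects. Second, we bound the loss at finite sample sizes, which to our knowledge has not been done for STM. Other theory concerns different estimators or criteria. Donoho et al. (2018) find asymptotically optimal eigenvalue shrinkers for uniform residuals. Bai and Li (2012) give asymptotics for unpenalized maximum likelihood, and Chandrasekaran et al. (2012) prove structure recovery for an unscaled trace penalty. Zhang et al. (2022), Zhou and Chen (2023), and Li and Shkolnik (2024) bound the error in the loading subspace under incoherence conditions.

Our examples draw on a separate line of research. When $N<M$ and the penalty is small, the STM scaling resembles the weights of Tyler's (1987) estimator, which put the $M$ data rows in radial isotropic position in $\mathbb R^N$. Barthe (1998) characterized when this position exists. Hardt and Moitra (2013) related it to finding a $K$-dimensional subspace that holds more than a fraction $K/N$ of the points. Our critical sample size is the one at which $K+1$ points make up this fraction. Kelner et al. (2024) use a sparse near-dependence, similar to our Example 2, as a computationally hard instance for sparse regression. Our lower bounds need no complexity assumption.

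## 2 Problem Formulation

A *$K$-factor model*, with $1\le K<M$, is a covariance matrix $\Sigma_*=F_*+R_*$, where $F_*\succeq0$ has rank at most $K$ and $R_*\succ0$ is diagonal. The columns of $X\in\mathbb R^{M\times N}$ are independent samples from $\mathcal N(0,\Sigma_*)$. We write $S=XX^{\rm T}/N$, $P_*=\Sigma_*^{-1}$ and $\rho=M/N$.

We represent an estimate by its inverse covariance matrix $P$. Its *loss* is
$$D=\Theta-M-\log\det(P\Sigma_*),\qquad \Theta={\rm tr}(P\Sigma_*).\tag{1}$$
This is twice the Kullback–Leibler divergence, or twice the shortfall in expected out-of-sample log-likelihood. The *gain* of the model is
$$\Gamma_*=(\det\Sigma_*/\det R_*)^{1/M}\ge1 .$$
The mutual information between the factors and an observation is $\frac M2\log\Gamma_*$.

Unless stated otherwise, $c$ and $C$ denote sufficiently small and sufficiently large absolute constants, which may change between occurrences. We do not optimize them. Logarithms are natural, and $\|\cdot\|$ is the Euclidean or operator norm.

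## 3 Learning Algorithms

We recall the two estimators of Kao and Van Roy (2013). Each has a penalty coefficient $\lambda>0$, and we put $\mu=2\lambda/N$.

### 3.1 Uniform Residual Variances

UTM minimizes
$${\rm tr}(PS)-\log\det P+\mu\,{\rm tr}\,G\tag{2}$$
over matrices $P=vI-G\succ0$ with $G\succeq0$. The following bound, which does not involve the gain, is our baseline. All proofs are in the appendix.

**Proposition 1.** *Suppose $R_*=\sigma^2I$ and $CK\log M\le N\le M$. With probability at least $0.9$, UTM with $\lambda=5M\sigma^2$ has loss at most $CMK/N$.*

### 3.2 Nonuniform Residual Variances

STM minimizes (2) over $P=T(vI-G)T$, where $T$ is positive and diagonal with $\det T=1$. (The original constraint $\log\det T\ge0$ always binds.) An *STM estimate* is any global minimizer. The coordinate ascent algorithm of Kao and Van Roy starts at $T=I$ and alternately optimizes $(v,G)$ and $T$. An *iterate* is the estimate after any of these steps.

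It is convenient to set $V=vT^2$ and $H=G/v$, so that $P=V^{1/2}(I-H)V^{1/2}$. The feasible set then consists of all pairs $(P,V)$ with $V$ diagonal and $0\prec P\preceq V$, and the objective is
$$J(P,V)={\rm tr}(PS)-\log\det P+\tau d,\qquad d={\rm tr}\,H,\quad \tau=\mu v,\quad v=(\det V)^{1/M}.$$
Here $V^{-1}$ holds the fitted residual variances, $d$ is an effective number of factors, and $\tau$ is the price of one factor. The fitted model has gain $\hat\Gamma=(\det V/\det P)^{1/M}$.

STM is equivariant. If we multiply the data by a positive diagonal matrix $\Delta$ and multiply $\lambda$ by $(\det\Delta)^{2/M}$, then the map $(P,V)\mapsto(\Delta^{-1}P\Delta^{-1},\Delta^{-2}V)$ changes $J$ only by a constant. It preserves $D$, $\Theta$, $H$, $\tau$ and both gains. The iterates are not equivariant, because they depend on the starting point.

## 4 Examples

The lower bounds use two families of models, each with a parameter $\epsilon\in(0,1]$.

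**Example 1 (groups).** There are $k$ disjoint groups of $m\ge2$ variables. Each group has its own factor and covariance matrix $\mathbf 1\mathbf 1^{\rm T}+\epsilon I$. The other variables are independent with unit variance. We denote the resulting covariance matrix by $\Sigma(k,m,\epsilon)$. Its gain is $(1+m/\epsilon)^{k/M}$.

**Example 2 (one near-dependence).** The first $K+1$ variables have covariance matrix $\big(I-\mathbf 1\mathbf 1^{\rm T}/(K+1)\big)+\epsilon I$, so their sum is nearly zero. The other variables are independent with unit variance.

Dividing the variables with residual variance $\epsilon$ by $\sqrt\epsilon$ gives the *uniform version* of either model, in which $R_*=I$. By equivariance, the best loss of an STM estimate is the same on both versions.

Informally, these models are difficult because $\tau$ is inversely proportional to the geometric mean of the fitted residual variances. Among fits with the same determinant, a fit with gain $\Gamma$ therefore pays $\Gamma$ times as much per factor as a fit with gain one. The correct fit competes with an overfitted one that uses $N$ factors to interpolate the data but has small gain. To exclude this competitor, $\lambda$ must grow with $\Gamma$, and weak factors are then lost. Once $K\Gamma$ is far larger than $N$, no value of $\lambda$ makes the correct fit optimal.

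## 5 Analysis

Each lower bound below holds on a single event for all $\lambda$ at once. It therefore covers cross-validation and every other tuning rule.

### 5.1 Moderate Gain

We begin with a guarantee.

**Theorem 1.** *Consider any $K$-factor model and any $N\le M$. Let $\lambda=\theta M(\det R_*)^{1/M}$, where $C\Gamma_*\le\theta\le N/(K\log M)$. With probability at least $0.9$, every STM estimate satisfies*
$$D\le C\theta\,\frac{MK}{N}.$$

The smallest permitted $\theta$ gives loss $O(\Gamma_*MK/N)$. It corresponds to $\lambda$ of order $M(\det\Sigma_*)^{1/M}$, which exceeds the order $M\sigma^2$ appropriate for UTM by a factor $\Gamma_*$. The next result shows that STM must pay for the gain.

**Theorem 2.** *Suppose $K\ge C$, $CK\log M\le N\le M/3$ and $C\le\Gamma\le N/K$. There is a $K$-factor model with $R_*=I$ and $\Gamma_*\le\Gamma$ such that, with probability at least $0.9$, every STM estimate for every $\lambda>0$ satisfies*
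$$D\ge c\,\Gamma^{\,1-N/(M-N)}\,\frac{MK}{N}.$$

If $M\ge N\log N$, then $\Gamma^{N/(M-N)}\le e^2$. In the range shared by the two theorems, the worst-case loss of optimally tuned STM then has order exactly $\Gamma MK/N$.

Theorem 1 concerns the global optimum, and it does not carry over to coordinate ascent.

**Proposition 2.** *There is an absolute constant $\theta_0$ with the following property. Suppose $C\log M\le N\le M$, $\Sigma_*=\Sigma(1,2,e^{-M})$ and $\lambda=\theta_0M$. With probability at least $0.8$, every STM estimate has loss at most $CM/N$, while every iterate has loss at least $M-2$.*

### 5.2 Large Gain

In the range of Theorem 1, the loss is at most a constant per variable. At larger gain it can be much greater.

**Theorem 3.** *Suppose $K\le N\le M/5$ and $\Gamma\ge C(N/K)^2$. There is a model $\Sigma(K,m,\epsilon)$ with $\Gamma_*\le\Gamma$ such that, with probability at least $0.9$, for every $\lambda>0$, every STM estimate and every iterate satisfies*
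$$D\ge\frac{M^2}{200N}\log\Gamma .$$
*For STM estimates, the same bound holds on the uniform version.*

When $N\ge CK\log M$, Proposition 1 shows that STM is worse than UTM on the uniform version by a factor of order at least $(M/K)\log\Gamma$.

### 5.3 The Critical Sample Size

Now fix $M$, $N$ and $K$. For each model, take the infimum of the loss over all $\lambda$ and all STM estimates, and then its median over the data. Let $\mathcal W(\Gamma)$ be the supremum of this median over $K$-factor models with $\Gamma_*\le\Gamma$.

**Theorem 4.**

1. *If $N>MK/(K+1)$, then $\mathcal W$ is bounded.*
2. *If $N<MK/(K+1)$, then $\mathcal W(\Gamma)\to\infty$ as $\Gamma\to\infty$.*
3. *If $N<M$, then*
$$\frac MN-2\le\liminf_{\Gamma\to\infty}\frac{\mathcal W(\Gamma)}{M\log\Gamma}\le\limsup_{\Gamma\to\infty}\frac{\mathcal W(\Gamma)}{M\log\Gamma}\le\frac MN .$$

Part 3 shows that Theorem 3 has the right order as $\Gamma\to\infty$. For large $M/N$ it also identifies the constant: the worst-case Kullback–Leibler divergence is about $M/N$ times the mutual information between the factors and an observation. The proof of part 2 also applies to the iterates, and to the global optimum when ${\rm tr}\,G$ is replaced by any norm of $G$.

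These results are consistent with the experiments of Kao and Van Roy. A gain of $\Gamma$ requires a ratio of factor variance to residual variance of at least $\Gamma^{M/K}-1$. This is polynomial in $\Gamma$ when $K$ is proportional to $M$, but very large when $K\ll M$. Ten factors of variance 25 in dimension 200, the scale of their synthetic data, give a gain below 1.2.

## 6 Conclusion

We have shown that optimizing a unit-determinant scaling along with a trace penalty has a statistical cost that grows with the strength of the factors. Under the conditions of Section 5.1, the cost is a factor equal to the gain. Below $MK/(K+1)$ samples it is unbounded, and neither tuning the penalty nor changing its norm repairs this.

Some questions remain open. We have not settled the boundary case $N=MK/(K+1)$. For $\Gamma$ beyond the range of Theorem 1, our bounds match only in the limit $\Gamma\to\infty$. Finally, our upper bounds for STM use the global optimum and a coefficient that depends on the model. It would be useful to have conditions under which cross-validated coordinate ascent attains them.

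## A Proofs

We first prove five lemmas. Lemma 2 is the main tool for the lower bounds, and Lemma 5 is the main tool for Theorem 1. Since $x-1-\log x\ge x/2-1$ for $x>0$, we always have
$$\Theta\le2D+2M.\tag{3}$$

### A.1 Structure of the Optimum

Given $V$, let $Y=V^{1/2}X/\sqrt N$, and let $A=YY^{\rm T}$ have eigenvalues $a_1\ge\dots\ge a_M$. Define
$$f(a)=\frac1{\max\{1,a-\tau\}},\qquad \phi(a)=\begin{cases}a,&a\le1+\tau,\\ 1+\tau+\log(a-\tau),&a>1+\tau,\end{cases}$$
and $\psi(a)=a-\log(1+a)$. Let $J(V)=\min_PJ(P,V)$. With $x_i\in\mathbb R^N$ denoting the $i$th row of $X$, put
$$\tilde H=I-f(Y^{\rm T}Y),\qquad q_i=x_i^{\rm T}(I-\tilde H)x_i/N .$$

**Lemma 1.**

1. *For fixed $V$, the minimizer is given by $H=I-f(A)$, and $J(V)=-\log\det V+\sum_j\phi(a_j)$. At this minimizer, ${\rm tr}\,\tilde H=d$, $\|P^{1/2}X\|^2\le N(1+\tau)$, and $(Af(A))_{ii}=V_{ii}q_i$.*
2. *If $(P,V)$ minimizes $J$ among its positive multiples, then ${\rm tr}(PS)+\tau d=M$, and so $J(P,V)=M-\log\det P$.*
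3. *At an STM estimate, $H_{ii}\le(Af(A))_{ii}=\beta$ for all $i$, where $\beta=1-\tau d/M$.*
4. *$J(V)\ge\log\det(V^{-1}+S)+\psi\big(v\min\{\mu,S_{11},\dots,S_{MM}\}\big)$. Almost surely, an STM estimate exists for every $\lambda>0$.*

**Proof.** The formula for $H$ is Lemma 1 of Kao and Van Roy (2013), applied to the scaled data. To check it directly, note that the objective is strictly convex in $H$. At $H=I-f(A)$ its gradient $(I-H)^{-1}-A+\tau I$ is positive semidefinite and vanishes on the range of $H$. The rest of part 1 follows by substitution, using $f(0)=1$, $af(a)\le1+\tau$ and $Af(A)=Yf(Y^{\rm T}Y)Y^{\rm T}$.

For part 2, differentiate $J(tP,tV)$ at $t=1$. For part 3, differentiate in $\log V_{ii}$ with $H$ fixed, which gives $((I-H)A)_{ii}-1+\tau d/M=0$. The inequality follows from $1-f(a)\le af(a)$.

For part 4, the function $\phi(a)-\log(1+a)$ is nonnegative and nondecreasing, and it equals $\psi(a)$ for $a\le\tau$. Since $a_1\ge v\min_iS_{ii}$, the inequality follows.

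To prove existence, order the variables so that $y_i=-\log V_{ii}$ is nonincreasing, and let $n=\max\{M-N,1\}$. Expanding in principal minors gives
$$\det(V^{-1}+S)=\sum_{\mathcal C\subseteq\{1,\dots,M\}}\exp\Big(\sum_{i\in\mathcal C}y_i\Big)\det S_{\mathcal C^c}.\tag{4}$$
Almost surely, all principal minors of order at most $N$ are positive. Also $y_1+\dots+y_n\ge-n\log v+(y_1-y_M)/M$. Hence $J(V)\to\infty$ as $\|y\|\to\infty$, and the minimum is attained. ∎

### A.2 Comparison with an Overfitted Model

Call a feasible pair *admissible* if
$$\tau d\le M\qquad\text{and}\qquad M-\log\det P\le J(tI)\ \text{ for all }t>0 .$$
STM estimates are admissible by Lemma 1(2). So are all iterates. Indeed, Lemma 1(2) applies after each $(v,G)$ step, and the objective never exceeds its value $\min_tJ(tI)$ after the first step. A $T$ step changes none of $v$, $d$ and $\det P$.

Write $\log_+t=\max\{\log t,0\}$ and $p=\frac1M\log_+\det P$.

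**Lemma 2.** *If $N<M$ and ${\rm tr}\,S\le100M$, then every admissible pair satisfies*
$$\log\hat\Gamma\le\log\frac\tau\rho+\frac{p+6}{\rho-1}+6 .$$
*The inequality also holds with $2N$ in place of $\tau/\rho$.*

**Proof.** Take $t=\rho/\mu$, so that the price of a factor at $V=tI$ is $\rho$. At most $N$ eigenvalues of $tS$ are nonzero, and at this price $\phi(a)\le1+\rho+\log(1+a)$. By concavity,
$$J(tI)\le-M\log t+N(1+\rho)+N\log(1+100\rho t)\le-M\log t+N\log_+t+7M .$$
Admissibility gives
$$\log\det P\ge M\log t-N\log_+t-6M.\tag{5}$$
In particular, $(M-N)\log_+t\le M(p+6)$. The admissible pair has $v=\tau t/\rho$, so (5) yields
$$\log\hat\Gamma=\log v-\frac1M\log\det P\le\log\frac\tau\rho+\frac NM\log_+t+6 .$$
This proves the first claim. If $d\ge1/2$, then $\tau/\rho\le2N$. If $d<1/2$, then $M\log\hat\Gamma=-\log\det(I-H)\le1$. The second claim follows in both cases. ∎

The next lemma shows that a good fit to Example 1 needs both a large gain and many factors.

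**Lemma 3.** *If $\Sigma_*\succeq\Sigma(k,m,\epsilon)$, then every feasible pair satisfies*
$$p\le(m-1)(\log\hat\Gamma+1)+2\log(1+\Theta/M),\tag{6}$$
$$\log\det P\le2d(m-1)\log(1/\epsilon)+M\log(2m\Theta/M).\tag{7}$$

**Proof.** For a group $b$ with indicator vector $\mathbf 1_b$, let $\pi_b=\mathbf 1_b^{\rm T}P\mathbf 1_b$ and $\nu_b=\max_{i\in b}V_{ii}$. Call one maximizing index the leader of $b$. Then
$$\Theta\ge\sum_b\pi_b+\epsilon\sum_{i\ \rm grouped}P_{ii}+\sum_{i\ \rm ungrouped}P_{ii}.\tag{8}$$
Replacing each leader's coordinate vector by $\mathbf 1_b$ is a change of basis with determinant one. Hadamard's inequality in this basis gives
$$\det P\le\prod_b\pi_b\prod_{i\ \text{not a leader}}P_{ii}.\tag{9}$$

First use $P_{ii}\le V_{ii}$ throughout (9). Since $k\le M/m$,
$$\sum_b\log\nu_b\le M\log\hat\Gamma+k\log(\Theta/k)\le M\log\hat\Gamma+M+\frac Mm\log(1+\Theta/M).$$
Next use $P_{ii}\le\nu_b$ in (9) only for grouped variables. By (8) and concavity,
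$$\log\det P\le(m-1)\sum_b\log\nu_b+M\log(1+\Theta/M).$$
These two inequalities give (6), whose right side is nonnegative.

Call $b$ captured if $\nu_b\ge2\pi_b$. The vectors $z_b=V^{1/2}\mathbf 1_b$ are orthogonal, and a captured group has $z_b^{\rm T}(I-H)z_b=\pi_b\le\|z_b\|^2/2$. So at most $2d$ groups are captured. In (9), write $P_{ii}=\epsilon^{-1}(\epsilon P_{ii})$ in captured groups, and use $P_{ii}\le2\pi_b$ in the other groups. Apart from the powers of $1/\epsilon$, this leaves $M$ numbers whose sum is at most $2m\Theta$, by (8). The arithmetic–geometric mean inequality gives (7). ∎

Given $\Gamma\ge e$, we will use Example 1 with
$$\iota=\log\Gamma-1,\qquad\epsilon=\exp(-\iota M/k).\tag{10}$$
Because $(m+1)^k\le e^M$, this model has $\Gamma_*\le\Gamma$ and $\log\det\Sigma_*\le M-(m-1)\iota M$. Hence, by (1),
$$D\ge\Theta-Mp+(m-1)\iota M-2M.\tag{11}$$
In both examples ${\rm tr}\,\Sigma_*\le2M$. By Markov's inequality, ${\rm tr}\,S\le100M$ with probability at least $0.98$.

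### A.3 Estimates with a High Price per Factor

In this subsection $R_*=I$ and $CK\log M\le N\le M$. Write $F_*=LL^{\rm T}$ and $X=LZ+W$, where $Z\in\mathbb R^{K\times N}$ and $W\in\mathbb R^{M\times N}$ are independent standard Gaussian matrices. Let $w_i$ be the $i$th row of $W$, and let $\omega_i=\|w_i\|^2/N$. Let $\Pi^\perp$ project onto the kernel of $Z$, and put $W'=W\Pi^\perp=X\Pi^\perp$.

For a set $\mathcal A$ of variables, $W_{\mathcal A}$ is the submatrix with these rows, and $I_{\mathcal A}$ is the coordinate projection. Put $e_s=s\log(eM/s)$ and $e_0=0$.

**Lemma 4.** *With probability at least $0.95$, the following all hold.*

- (E1) *$\|W\|^2\le9M$, $ZZ^{\rm T}\succeq\frac N2I$, and $\min_i\omega_i\ge3/4$.*
- (E2) *Each of ${\rm tr}(P_*S)-M$, $\sum_i(1-\omega_i)$ and $\sum_i(1-\omega_i)^2$ is at most $C\rho$.*
- (E3) *For every $\mathcal A$ of size $s\ge1$ and every $k\le N$, the $k$ largest eigenvalues of $W_{\mathcal A}^{\rm T}W_{\mathcal A}$ sum to at most $3(kN+ks+9e_s)$.*
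- (E4) *For every $\mathcal A$ of size $1\le s\le N/4$, $W'_{\mathcal A}W_{\mathcal A}'^{\rm T}\succeq cN\exp(-4e_s/N)I$.*

**Proof.** (E1) follows from standard bounds on Gaussian singular values and chi-square tails. In (E2), the first two quantities have mean zero and variance $2\rho$, and the third has mean $2\rho$. Since $\rho\ge1$, the Chebyshev and Markov inequalities suffice.

The square root of the sum in (E3) is a 1-Lipschitz function of $W$ with mean at most $\sqrt k(\sqrt N+\sqrt s)$. It exceeds this value by $3\sqrt{e_s}$ with probability at most $\exp(-4.5e_s)$. There are at most $\exp(e_s)$ sets of size $s$, and $e_s\ge\log M$. So (E3) fails with probability at most $M^{-3/2}$.

For (E4) we use Proposition A.3 of Halko et al. (2011). It implies that an $s\times n$ standard Gaussian matrix with $n\ge s\ge2$ satisfies
$$\Pr(\sigma_{\min}\le t)\le\Big(\frac{e\sqrt n\,t}{n-s+1}\Big)^{n-s+1}.$$
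Condition on $Z$, and take $n=N-K$ and $t=\frac{\sqrt N}{4e}\exp(-2e_s/N)$. Since $n-s+1\ge N/2$, the probability is at most $2^{-N/2}\exp(-e_s)$, and a union bound applies. The case $s=1$ follows from $s=2$ after decreasing $c$. ∎

We record one consequence. Suppose $P$ is optimal for $V$, and let $u=d+K$. Let $B=(I-\tilde H)^{1/2}$, and let $\Pi'$ project onto the range of $BZ^{\rm T}$. The matrix $H'=\tilde H+B\Pi'B$ satisfies $0\preceq H'\preceq I$ and ${\rm tr}\,H'\le u$. Since $x_i-w_i$ lies in the range of $Z^{\rm T}$, we have $\|Bx_i\|\ge\|(I-\Pi')Bw_i\|$. Setting $\eta_i=w_i^{\rm T}H'w_i/N$ and using (E1), we obtain
$$q_i\ge\omega_i-\eta_i,\qquad\sum_i\eta_i\le9\rho u.\tag{12}$$

**Lemma 5.** *There is an absolute constant $C_1$ such that the following holds on the event of Lemma 4. Consider any $\lambda$ and any STM estimate with $\tau\ge C_1\rho$. Let $u=d+K$ and $Q=P^{1/2}\Sigma_*P^{1/2}$. There is a set $\mathcal A$ of size $s\le\min\{32u,N/4\}$ such that, with $\xi=\exp(4e_s/N)$:*

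1. *$V_{ii}\le2$ for $i\notin\mathcal A$;*
2. *$\|Q\|\le C\xi^2\tau$ and ${\rm tr}\,Q\le M+C\xi^2\tau u$;*
3. *$\log\det Q\le-\tau d+\tau u/20$.*

**Proof.** Since $d\le M/\tau\le N/C_1$, we may assume $u\le N/200$. We may also assume $\log(eM)\le N/1000$. Let $\mathcal A=\{i:\eta_i>1/4\}$, let $\mathcal B$ be its complement, and let $k=\lceil u\rceil\le2u$. By (E3),
$$\frac s4\le\frac{{\rm tr}(H'W_{\mathcal A}^{\rm T}W_{\mathcal A})}N\le3k+0.03s+0.027s .$$
Thus $s\le16k\le32u\le N/4$.

*Variables in $\mathcal B$.* Here $q_i\ge\omega_i-\eta_i\ge1/2$. By Lemma 1, $V_{ii}=\beta/q_i\le2$, which proves part 1. The inequality $1/y\le1+(1-y)+2(1-y)^2$ for $y\ge1/2$ gives
$$1/q_i\le1+(1-\omega_i)+4(1-\omega_i)^2+2\eta_i\qquad(i\in\mathcal B).$$
The right side is positive for every $i$, so we may sum it over all variables. Let $Q_0=P^{1/2}I_{\mathcal B}P^{1/2}$. Using $P\preceq V$, (E2) and (12), we get
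$$\|Q_0\|\le2,\qquad{\rm tr}\,Q_0\le\beta(M+C\rho u)\le M-\tau d+C\rho u.\tag{13}$$

*Variables in $\mathcal A$, and the factors.* We have
$$P^{1/2}I_{\mathcal A}W'=P^{1/2}X\Pi^\perp-P^{1/2}I_{\mathcal B}W'.$$
The norm of the right side is at most $\sqrt{N(1+\tau)}+\sqrt{18M}\le C\sqrt{N\tau}$. By (E4), it follows that $\|P^{1/2}I_{\mathcal A}\|^2\le C\xi\tau$. Next,
$$P^{1/2}LZ=P^{1/2}X-P^{1/2}I_{\mathcal B}W-P^{1/2}I_{\mathcal A}W .$$
Since $\|W_{\mathcal A}\|^2\le C\xi N$ by (E3), (E1) gives $\|P^{1/2}L\|^2\le C\xi^2\tau$. Therefore
$$Q-Q_0=P^{1/2}(I_{\mathcal A}+LL^{\rm T})P^{1/2}$$
has norm at most $C\xi^2\tau$ and rank at most $r=s+K\le33u$. Together with (13), this proves part 2.

*The determinant.* By interlacing, the $(r+j)$th largest eigenvalue of $Q$ is at most the $j$th largest eigenvalue of $Q_0$. Using $\log x\le x-1$ and $\log\xi\le4\log(e\rho)\le4\rho$, we find
$$\log\det Q\le r\log(C\xi^2\tau)+{\rm tr}\,Q_0-(M-r)\le-\tau d+Cu(\rho+\log\tau).$$
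This constant $C$ does not depend on $C_1$. For large $C_1$ we have $C(\rho+\log\tau)\le\tau/20$, which proves part 3. ∎

### A.4 Proofs of the Theorems

**Proof of Theorem 1.** By equivariance we may take $R_*=I$, so that $\mu=2\theta\rho$. Work on the event of Lemma 4. The pair $(P_*,I)$ is feasible and has at most $K$ effective factors. Comparing with it, and using Lemma 1(2) and (E2), gives
$$-\log\det Q\le C\rho+\mu K\le2\mu K\le M.\tag{14}$$
Hence $v\ge(\det P)^{1/M}\ge1/(e\Gamma_*)$, and $\tau\ge2\theta\rho/(e\Gamma_*)\ge C_1\rho$. So Lemma 5 applies. Its third part and (14) give $\tau d\le2\mu K+\tau u/20$, and therefore
$$\tau u\le3(\mu+\tau)K.\tag{15}$$
It follows that $u\le3(1+2\theta/C_1)K\le\theta K$. Thus $s\log(eM)\le64N$ and $\xi\le C$.

We next show that $v\le C$. By Lemma 1(3),
$$1-H_{ii}\ge\max\{1-d,\ \tau d/M\}\ge\frac1{2M}.$$
Also $P_{ii}=V_{ii}(1-H_{ii})$ and $P_{ii}\le\|Q\|\le C\mu v\le CMv$. So $V_{ii}\le CM^2v$ for all $i$. If $v\ge1$, then Lemma 5(1) gives
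$$M\log v\le M\log2+s\log(CM^2v)\le CM+\frac M4\log v .$$
Thus $v\le C$ and $\tau\le C\mu$. Now Lemma 5(2), (14) and (15) give
$$D={\rm tr}\,Q-M-\log\det Q\le C\mu K=2C\theta MK/N.\qquad∎$$

**Proof of Theorem 2.** Put $\alpha=1-1/(\rho-1)\ge1/2$, $c_0=e^{-18}$ and $\ell=c_0\rho\Gamma^\alpha/1000$. Note that $\ell K\le M/4$.

Start from $\Sigma(1,2,\epsilon)$ with $\epsilon$ as in (10). Choose $K-1$ disjoint sets $\mathcal I_j$ of ungrouped variables, each of size $n_0=\lceil M/(2K)\rceil$. Let $g_j$ be their indicator vectors, normalized to unit length, and set
$$\Sigma_*=\Sigma(1,2,\epsilon)+\ell\sum_{j=1}^{K-1}g_jg_j^{\rm T}.$$
This model has one strong factor and $K-1$ weak ones. Since $3(1+\ell)^{K-1}\le e^M$, it still satisfies $\Gamma_*\le\Gamma$ and (11). It also has ${\rm tr}\,\Sigma_*\le2M$. Its uniform version is the model in the theorem.

Let $P_0\succeq P_*$ be the inverse covariance matrix with the weak factors removed. Then ${\rm tr}((P_0-P_*)S)$ is nonnegative, has mean $\ell(K-1)$, and is the same in both versions. With probability at least $0.9$, this quantity is at most $50\ell K$, ${\rm tr}\,S\le100M$, and the event of Lemma 4 holds for the uniform version. We show that every STM estimate then has $D\ge\ell K/16$, which proves the theorem. We may assume $D\le M$.

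*Step 1: the price per factor is high.* By (3) and (11), $\Theta\le4M$ and $p\ge\log\Gamma-4$. By (6), $\log\hat\Gamma\ge p-5$. Lemma 2 then gives $\log(\tau/\rho)\ge\alpha p-14$. Hence
$$\hat\Gamma\ge e^{-9}\Gamma,\qquad\tau\ge c_0\rho\Gamma^\alpha=1000\ell .$$
Since $\Gamma\ge C$, we have $\tau\ge C_1\rho$ and $\ell\ge30$.

*Step 2: few factors are fitted.* Pass to the uniform version, with $\mu$ rescaled accordingly. By (1), $\det P\ge e^{-2M}/\det\Sigma_*\ge(e^2\Gamma)^{-M}$. So $v=\hat\Gamma(\det P)^{1/M}\ge e^{-11}$, and $\mu\le e^{11}\tau$.

The pair $(P_0,I)$ is feasible and has at most one effective factor. Comparing with it gives
$$-\log\det Q\le C\rho+50\ell K+\mu\le C\tau+\tau K/20 .$$
By Lemma 5(3), $d\le(d+K)/20+K/20+C$. As $K$ is large, $d\le K/6$.

*Step 3: the missed factors are costly.* The vectors $V^{1/2}g_j$ are orthogonal, and ${\rm tr}\,H=d$. So at least $K-1-2d\ge K/2$ indices $j$ satisfy
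$$g_j^{\rm T}Pg_j\ge\tfrac12g_j^{\rm T}Vg_j\ge\tfrac12t_j,$$
where $t_j$ is the average of $P_{ii}$ over $\mathcal I_j$.

Since $\Sigma_*$ is block diagonal, Fischer's determinant inequality shows that $D$ is at least the sum of the losses of the corresponding diagonal blocks of $P$. Each of these losses is nonnegative. For an index $j$ as above, the loss of block $\mathcal I_j$ is at least
$$n_0(t_j-1-\log t_j)+\ell t_j/2-\log(1+\ell).$$
If $t_j\ge1/2$, the second term is at least $\ell/4$. Otherwise the first term is at least $0.19n_0\ge\ell/4$, because $n_0\ge2\ell$. Since $\log(1+\ell)\le\ell/8$, each such block contributes at least $\ell/8$. Hence $D\ge\ell K/16$. ∎

**Proof of Theorem 3.** Take $k=K$ and $m=1+\lfloor(\rho-1)/4\rfloor$, with $\iota$ and $\epsilon$ as in (10). Then $m\ge2$, $Km\le M$ and $m-1\ge\rho/10$. By the assumption on $\Gamma$, we may suppose that $\iota\ge300$ and $\iota\ge2\log(N/K)$.

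Work on the event ${\rm tr}\,S\le100M$. Suppose that an admissible pair has $D\le(m-1)\iota M/10$. By (3) and (11),
$$\Theta/M\le0.3(m-1)\iota,\qquad p\ge0.8(m-1)\iota .$$
Dividing (7) by $(m-1)M$ gives
$$0.8\iota\le\frac{2d\iota}K+\frac{\log(m^2\iota)}{m-1}\le\frac{2d\iota}K+0.3\iota .$$
So $d\ge K/4$, and admissibility gives $\tau/\rho\le4N/K$. Now combine (6) with Lemma 2, using $1+\Theta/M\le m\iota$:
$$\frac p{m-1}\le\frac p{\rho-1}+\log\frac NK+2\log\iota+12 .$$
Since $\rho-1\ge4(m-1)$, this implies $0.6\iota\le0.5\iota+2\log\iota+12$, which is false for $\iota\ge300$.

Every admissible pair therefore has $D>(m-1)\iota M/10\ge\rho M(\log\Gamma)/200$. The claim about the uniform version follows from equivariance. ∎

**Proof of Theorem 4.** In this proof, constants may depend on $M$, $N$ and $K$, but not on the model or on $\Gamma$. For the lower bounds we work on the event ${\rm tr}\,S\le100M$. For the upper bounds we work on the event
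$$S\preceq C\Sigma_*,\qquad\det S_{\mathcal B}\ge c\det(\Sigma_*)_{\mathcal B}\quad\text{whenever }|\mathcal B|\le N.\tag{16}$$
The laws of $\|\Sigma_*^{-1/2}S\Sigma_*^{-1/2}\|$ and of each ratio of principal minors do not depend on $\Sigma_*$. So the constants can be chosen to give (16) probability at least $0.9$ under every model.

*Part 1.* Rescale the variables so that $P_*$ has unit diagonal, and take $\mu=1$. Then $P_*\preceq MI$. Since $P_*\preceq R_*^{-1}$, we also have $R_*\preceq I$, and so $P_*\succeq(I+F_*)^{-1}$. The last matrix differs from $I$ by a matrix of rank at most $K$. Thus every principal submatrix of $P_*$ of order $K+j$ has at least $j$ eigenvalues that are at least one.

Given $V$, order the variables and define $y$ and $n$ as in (4). Either $n=1$ or, by hypothesis, $n(K+1)<M$. In both cases $K+n\le M$. We choose distinct indices $i_1=1$ and $i_j\le K+j$ for $2\le j\le n$, by a quantitative form of the greedy algorithm for matroids.

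Given $i_1,\dots,i_{j-1}$, take the Schur complement of these indices in the leading submatrix of $P_*$ of order $K+j$. This subtracts a matrix of rank $j-1$, so an eigenvalue of at least one remains. Some diagonal entry of the complement is therefore at least $1/M$, and we let $i_j$ be its index.

The resulting set $\mathcal C$ has $\det(P_*)_{\mathcal C}\ge M^{-n}$. By Jacobi's identity, $\det(\Sigma_*)_{\mathcal C^c}\ge M^{-n}\det\Sigma_*$. Since $|\mathcal C^c|\le N$, (4) and (16) give
$$\log\det(V^{-1}+S)\ge\log\det\Sigma_*-C+y_1+\sum_{j=2}^ny_{K+j}.$$
Let $n_l$ count the indices among these $n$ terms that are at most $l$. Summation by parts gives
$$y_1+\sum_{j=2}^ny_{K+j}=-n\log v+\sum_{l=1}^{M-1}(y_l-y_{l+1})\Big(n_l-\frac{nl}M\Big).$$
Each coefficient $n_l-nl/M$ is positive. For $n=1$ this is clear. Otherwise it equals $1-nl/M>0$ for $l\le K+1$, increases up to $l=K+n$, and then equals $n(1-l/M)$. Being a multiple of $1/M$, it is at least $1/M$. Since $S_{ii}\ge c$, Lemma 1(4) yields
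$$J(V)\ge\log\det\Sigma_*-C+\frac{y_1-y_M}M-n\log v+\psi(cv).\tag{17}$$

The feasible pair $(P_*,MI)$ has objective at most $\log\det\Sigma_*+C$. So at an STM estimate, (17) bounds both $|\log v|$ and $y_1-y_M$, and hence $V\succeq cI$. By Lemma 1(1),
$$P^{-1}\preceq V^{-1}+S\preceq C\Sigma_*.$$
By Lemma 1(2) and (17), $\det P^{-1}\ge c\det\Sigma_*$. All eigenvalues of $P\Sigma_*$ therefore lie in $[c,C]$, and $D\le C$.

*Part 2.* Use Example 2. Fix $D_0$, and suppose an admissible pair has $D\le D_0$. Then $cP_*\preceq P\preceq CP_*$, with constants that depend on $D_0$ but not on $\epsilon$ or $\lambda$. So $\log\det P=\log(1/\epsilon)+O(1)$. Also $V_{ii}\ge P_{ii}\ge c/\epsilon$ for $i\le K+1$, and $V_{ii}\ge c$ otherwise. With the second claim of Lemma 2, this gives
$$K\log(1/\epsilon)-O(1)\le M\log\hat\Gamma\le\frac N{M-N}\log(1/\epsilon)+O(1).$$
The hypothesis says exactly that $K>N/(M-N)$, so this fails for small $\epsilon$. As $D_0$ is arbitrary and $\mathcal W$ is nondecreasing, part 2 follows.

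The argument extends to any norm of $G$, which lies between $c\,{\rm tr}\,G$ and $C\,{\rm tr}\,G$ for $G\succeq0$. By homogeneity, a minimizer under this penalty is admissible for the coefficient $C\mu$, except that $\tau d\le M$ is weakened by a constant factor. This changes only the $O(1)$ term.

*Part 3, lower bound.* We may assume $\rho>2$. Use Example 1 with $k=1$, $m=\lceil\rho\rceil-1$ and (10). Since $m<\rho$, (6) and the second claim of Lemma 2 give $p\le C+C\log(1+\Theta)$. The function $\Theta-C\log(1+\Theta)$ is bounded below. So (11) gives
$$D\ge(m-1)\iota M-C\ge(\rho-2)M\log\Gamma-C .$$

*Part 3, upper bound.* Fix $\delta>0$, on which constants may now depend, and let $\rho'=(1+\delta)\rho$. Rescale so that $R_*=I$. Take $\mu=C_2\Gamma^{\rho'}$, with $C_2$ a large constant. We claim that every STM estimate has $a_N\le a_0$, where $a_0=1+2M(1+1/\delta)$.

Suppose not. Since $a_Nf(a_N)\le{\rm tr}(PS)\le M$, we have $f(a_N)<1/2$. So $d>1/2$ and $\tau\le2M$. Let $U\in\mathbb R^{M\times N}$ have orthonormal columns spanning the range of $A$, and let $\Pi=UU^{\rm T}$. Then
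$$A\succeq\Pi,\qquad\Pi\preceq Af(A)\preceq(1+\delta)\Pi .$$
By Lemma 1(3), $\beta\ge N/M$, and hence $\Pi_{ii}\ge1/\rho'$ for every $i$. Since $S\succeq V^{-1/2}\Pi V^{-1/2}$,
$$\log\det(I+S)\ge\log\det\big(U^{\rm T}(I+V^{-1})U\big)\ge\sum_i\Pi_{ii}\log\Big(1+\frac1{V_{ii}}\Big)\ge\frac M{\rho'}\log\frac1v\ge\frac M{\rho'}\log\frac\mu{2M}.$$
The second step is Jensen's inequality, applied in an eigenbasis of $U^{\rm T}V^{-1}U$. On the other hand, $I+S\preceq C\Sigma_*$ gives $\log\det(I+S)\le M\log\Gamma+C$. For large $C_2$ this is a contradiction, which proves the claim.

Let $A_*=V^{1/2}\Sigma_*V^{1/2}$ have eigenvalues $a_1^*\ge\dots\ge a_M^*$. By (16), $A\preceq CA_*$. Summing principal minors of order $N$ also gives $a_1\cdots a_N\ge c\,a_1^*\cdots a_N^*$. Together these imply $a_j^*\le Ca_j$ for $j\le N$. The claim then gives $a_j^*\le C$ for $j\ge N$.

Thus $\det(I+A_*)\le C\det(I+A)$. As $I+A\preceq C(I+A_*)$, it follows that $I+A_*\preceq C(I+A)$, and
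$$\Theta={\rm tr}(f(A)A_*)\le C\big(M+{\rm tr}(PS)\big)\le C .$$
Comparison with $(P_*/\mu,I/\mu)$ gives $-\log\det(P\Sigma_*)\le M\log\mu+C$. Hence $D\le\rho'M\log\Gamma+C$. Since $\delta$ is arbitrary, the upper bound follows. ∎

### A.5 Proofs of the Propositions

**Proof of Proposition 1.** Take $\sigma=1$, so that $\mu=10\rho$, and work on the event of Lemma 4. Here $V=vI$. By Lemma 1(1–2), (12) and (E2),
$$M=v\Big(\sum_iq_i+\mu d\Big)\ge v(M-C\rho K).$$
So $v\le1+CK/N\le2$, which gives ${\rm tr}\,P\le M+C\rho K$ and $\tau\le20\rho$. Next,
$$\|P^{1/2}LZ\|\le\|P^{1/2}X\|+\|P^{1/2}W\|\le C\sqrt M .$$
By (E1), ${\rm tr}(L^{\rm T}PL)\le C\rho K$, and hence $\Theta\le M+C\rho K$. Comparison with $(P_*,I)$ gives $-\log\det(P\Sigma_*)\le C\rho+\mu K$. The result follows from (1). ∎

**Proof of Proposition 2.** This model has $\Gamma_*\le5$ and $(\det R_*)^{1/M}=e^{-2}$. For a large constant $\theta_0\ge108$, Theorem 1 gives the first claim with probability at least $0.9$.

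With probability at least $0.9$, we also have $\|S\|\le27\rho$ and $1/2\le S_{ii}\le4$ for all $i$. By Lemma 1(1), a $(v,G)$ step returns $G=0$ whenever $\|TST\|\le\mu$. This holds at $T=I$. When $G=0$, the $T$ step returns $T_{ii}^2=(\prod_jS_{jj})^{1/M}/S_{ii}\le8$, so again $\|TST\|\le216\rho\le\mu$.

Thus every iterate is diagonal. Any diagonal estimate has loss at least
$$\sum_i\log(\Sigma_*)_{ii}-\log\det\Sigma_*\ge M-\log3 .\qquad∎$$
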